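\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{property}{Property}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\DC}{\mathsf{DC\text{-}cost}}
\newcommand{\loss}{\mathsf{loss}}
\newcommand{\core}{\mathsf{core}}

\title{Hierarchical Clusterings of Nearly Bipartite Graphs:\\ One Edge Suffices for NP-Hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a bipartite dissimilarity graph, a hierarchical clustering of maximum Dasgupta cost is obtained by separating the two color classes at the root. We show that this tractable case does not survive the addition of a single edge: the problem is NP-complete on unweighted planar graphs that are one edge deletion away from bipartite. Hence minimizing the cost is NP-complete on unweighted similarity graphs that are one edge short of being co-bipartite.

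We then ask how hard such instances can be. For any unweighted graph with $n$ vertices and $m$ edges, we decide in time $2^{O(\sqrt{\ell})}n^{O(1)}$ whether cost at least $nm-\ell$ can be attained. This gives time $2^{O(\sqrt{tn})}$ for graphs that are $t\ge1$ edge deletions away from bipartite. Conversely, for all $1\le t\le s$, we reduce 3-SAT with $s$ clauses to such a graph with $\sqrt{tn}=O(s)$. So the square root cannot be replaced by a smaller power, unless 3-SAT is solvable in time $2^{O(s^{\alpha})}$ for some $\alpha<1$. If both $t$ and the maximum degree are bounded, the problem is solvable in polynomial time.
\end{abstract}

\section{Introduction}

A hierarchical clustering describes a data set at every scale, by splitting it repeatedly until only single points remain. If the data are the vertices of a graph $G$, the result is an \emph{HC-tree}, a rooted binary tree with leaf set $V(G)$. Dasgupta~\cite{Das16} proposed to charge each edge the size of the smallest cluster containing both its ends. The total charge is the \emph{DC-cost} of the tree. It should be minimized when edges express similarity, and maximized when they express dissimilarity~\cite{CKMM19}. As exact problems the two versions are equivalent, since complementing the graph turns one into the other. We work with maximization, and all our graphs are unweighted.

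Dasgupta proved NP-hardness for weighted graphs. H{\o}gemo, Paul and Telle~\cite{HPT20} removed the weights, and showed that maximization is NP-hard on graphs of maximum degree five. Assuming the Unique Games Conjecture, it is also hard to approximate within some constant~\cite{CGL20}. On the positive side, dynamic programming over vertex subsets finds an optimal tree in time $2^{O(n)}$ (see~\cite{GMM20}), and minimization takes polynomial time on caterpillars~\cite{HBB21}.

The study of tractable cases in~\cite{HPT20} starts from bipartite graphs, where the root can cut every edge, and asks which other graphs admit efficient algorithms. The first candidates are graphs that become bipartite after a few edge deletions. They describe data consisting of two clean groups, with a few wrong comparisons inside the groups. The hard instances of~\cite{HPT20} are far from this, since their vertices can be covered by disjoint triangles. Moreover, Max-Cut is polynomial at every fixed distance from bipartite, as one can try all choices for the uncut edges.

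We show that the bipartite case cannot be extended in this direction at all, unless $\mathrm{P}=\mathrm{NP}$. Maximizing the DC-cost is NP-complete for a bipartite graph plus \emph{one} edge, even if the whole graph is planar (Theorem~\ref{thm:planar}). The reason is that an uncut edge is penalized by the number of vertices on the other side of the split. It can therefore pay to leave many edges uncut in order to make that side small. The reduction is directly from 3-SAT, so it also gives a short proof of hardness for unweighted graphs that avoids the normalization procedure of~\cite{HPT20}.

One edge does not give the problem its full difficulty, however. No tree has cost above $nm$, and we call the shortfall its \emph{loss}. We find an optimal tree in time $2^{O(\sqrt\ell)}n^{O(1)}$ whenever its loss is at most $\ell$ (Theorem~\ref{thm:alg}). At distance $t\geq 1$ from bipartite this is $2^{O(\sqrt{tn})}$, which ranges from $2^{O(\sqrt n)}$ for one edge to $2^{O(n)}$ for $n$ edges. A second reduction matches the exponent over this whole range: it encodes $s$ clauses in a graph with $\sqrt{tn}=O(s)$ (Theorem~\ref{thm:tight}). We state this as an unconditional reduction, so that any saving in the exponent passes to 3-SAT. We do not assume the Exponential Time Hypothesis, since recent work~\cite{FS26} reports subexponential algorithms that it would exclude. Finally, our restriction cannot be combined with that of~\cite{HPT20}: for bounded $t$ and bounded degree the problem is polynomial (Corollary~\ref{cor:degree}).

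The plan of our algorithm is taken from the work of Fomin, Kratsch, Pilipczuk, Pilipczuk and Villanger on cluster editing~\cite{FKPPV}. They bound the number of cheap cuts by a binomial inequality, run a dynamic program over these cuts, and match the resulting exponent by a two-parameter reduction. In our setting the cheap clusters can be too numerous, and we count only the edge sets they induce. Hardness at a constant number of edges from an easy class is known for other problems, such as coloring~\cite{Cai03} and crossing number~\cite{CM13}.

\section{Preliminaries}

Let $G=(V,E)$ be a simple graph with $n$ vertices and $m$ edges. For $S\subseteq V$, let $e(S)$ be the number of edges of $G[S]$, and let $N(S)$ be the set of vertices with a neighbor in $S$. A \emph{split} is a partition into two nonempty parts. An HC-tree $T$ of $G$ is a full rooted binary tree with leaf set $V$, and the \emph{cluster} of a node is the set of leaves in its subtree. Writing $C_{uv}$ for the smallest cluster containing $u$ and $v$, we put
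\[
\DC(G,T)=\sum_{uv\in E}|C_{uv}|,\qquad \loss(G,T)=\sum_{uv\in E}(n-|C_{uv}|).
\]
Let $\loss(G)$ be the minimum of $\loss(G,T)$ over all $T$. The maximum DC-cost of $G$ is then $nm-\loss(G)$. The loss is the quantity that Moseley and Wang~\cite{MW17} maximize for similarity graphs; here it is minimized.

Every HC-tree of $K_n$ has cost $(n^3-n)/3$~\cite[Theorem 3]{Das16}. Consequently
\begin{equation}\label{eq:compl}
\DC(G,T)+\DC(\overline G,T)=(n^3-n)/3 .
\end{equation}
For a split $(A,B)$ of $V$, the edges inside $A$ or inside $B$ are called \emph{uncut}. We define $\lambda(A,B)=e(A)|B|+e(B)|A|$. If $\mu$ edges are uncut, then
\begin{equation}\label{eq:product}
\lambda(A,B)\ge \mu\cdot\min\{|A|,|B|\}.
\end{equation}

\begin{property}\label{prop:basic}
Let $T$ be an HC-tree of $G$.
\begin{enumerate}
\item[(a)] If the root has split $(A,B)$ and subtrees $T_A,T_B$, then
\[\loss(G,T)=\lambda(A,B)+\loss(G[A],T_A)+\loss(G[B],T_B).\]
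\item[(b)] $\loss(G)=0$ if and only if $G$ is bipartite.
\item[(c)] Every cluster $C$ of $T$ satisfies $e(C)(n-|C|)\le\loss(G,T)$.
\end{enumerate}
\end{property}

\begin{proof}
An edge between $A$ and $B$ loses nothing. An edge inside $A$ loses $|B|$ more in $T$ than in $T_A$, and symmetrically for $B$. This gives (a). Part (b) is trivial for $n=1$. Otherwise it follows from (a), since $\lambda(A,B)=0$ exactly when both parts are independent. For (c), every edge inside $C$ loses at least $n-|C|$.
\end{proof}

\section{Nearly Bipartite Graphs}

\begin{definition}[Nearly bipartite graph]
A graph is \emph{$t$-nearly bipartite} if it can be made bipartite by deleting at most $t$ edges.
\end{definition}

One property of bipartite graphs is already known to fail at $t=1$. Disjoint copies of a bipartite graph can be optimally clustered by treating all copies alike, and this is false for $K_{2,3}$ with an edge added inside the smaller class~\cite[Figure 1]{HPT20}. Still, nearly bipartite graphs have small loss.

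\begin{property}\label{prop:small}
If $G$ is $t$-nearly bipartite, then $\loss(G)\le t\cdot\min\{n,m\}$.
\end{property}

\begin{proof}
Assume $n\geq2$, and let $M$ be a set of at most $t$ edges with $G-M$ bipartite. If the root splits along a bipartition of $G-M$, then only edges of $M$ lose anything, and each loses at most $n$. Alternatively, split off ends of edges of $M$ one at a time, until the rest is bipartite. At most $t$ such splits are needed, and each contributes at most $m$ in Property~\ref{prop:basic}(a).
\end{proof}

The following theorem holds for all graphs. It is proved in Section~\ref{sec:alg}.

\begin{theorem}\label{thm:alg}
Given a graph $G$ and an integer $\ell\ge0$, one can decide in time $2^{O(\sqrt\ell)}n^{O(1)}$ whether $\loss(G)\le\ell$, and if so find an HC-tree of maximum DC-cost.
\end{theorem}

\begin{corollary}\label{cor:alg}
For $t\ge1$, an HC-tree of maximum DC-cost of a $t$-nearly bipartite graph can be found in time $2^{O(\sqrt{tn})}$. The edges to be deleted need not be given.
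\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:alg} with $\ell=0,1,2,\ldots$ until it succeeds. By Property~\ref{prop:small} this happens for some $\ell\le tn$.
\end{proof}

\section{NP-Hardness for Nearly Bipartite Graphs}

Let $\varphi$ be a 3-SAT formula with variables $v_1,v_2,\ldots$ and $s\ge1$ clauses. We may assume that every variable occurs, and that every clause has one, two or three literals, on distinct variables. We first build a graph, the \emph{frame}, in which satisfying $\varphi$ amounts to separating the ends of one special edge. We then add \emph{anchors}, which force the root of any good HC-tree to choose a truth assignment.

\subsection{The Frame}

Choose a set $I$ of pairs $(i,j)$, called \emph{crossings}, that includes every pair for which $v_i$ occurs in clause $j$. The \emph{sparse frame} uses only these pairs, and the \emph{full frame} uses all variable--clause pairs. Let $h=|I|$. The frame $F$ consists of the following parts.

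\begin{itemize}
\item \emph{The special edge.} There are two vertices $x,y$ and the edge $xy$.
\item \emph{Wires.} Each crossing $(i,j)$ has two \emph{wire vertices}: $a_{ij}$, labeled $v_i$, and $\bar a_{ij}$, labeled $\neg v_i$. If the crossings of $v_i$ are $(i,j_1),(i,j_2),\ldots$ with $j_1<j_2<\cdots$, then wire $i$ is the path $a_{ij_1},\bar a_{ij_1},a_{ij_2},\bar a_{ij_2},\ldots$
\item \emph{Columns.} For each clause $j$, order its crossings by increasing $i$. Place $x$ before the first, $y$ after the last, and a new vertex between any two consecutive ones. These vertices, including $x$ and $y$, are \emph{junctions}.

A wire vertex at $(i,j)$ is \emph{active} unless the negation of its label is a literal of clause $j$. Connect every active vertex to the junction before its crossing and to the junction after it. For $a_{ij}$ each connection is an edge. For $\bar a_{ij}$ each is a path of length two, with a new middle vertex. An inactive vertex instead receives two new pendant neighbors.
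\end{itemize}

Let $Z$ be the set of the $2h$ wire vertices, and let $R=V(F)\setminus Z$. Every wire vertex has exactly two neighbors in $R$. There are at most $h+1$ junctions and at most $4h$ other vertices in $R$. The edges inside $R$ are $xy$ and one edge per middle vertex. Hence
\[|R|\le 6h,\qquad e(R)\le 2h+1.\]
Give color $0$ to the junctions and the vertices $\bar a_{ij}$, and color $1$ to the middle vertices and the vertices $a_{ij}$. Give each pendant vertex the color opposite to that of its neighbor. This properly colors $F-xy$. Each column contains an $x$--$y$ path, necessarily of even length, so $F$ is not bipartite.

The \emph{truth set} of an assignment is the set of wire vertices whose labels it makes true. A set $Y\subseteq Z$ is a truth set exactly when every wire edge has one end in $Y$ and one outside.

\begin{lemma}\label{lem:frame}
An assignment with truth set $Y$ satisfies $\varphi$ if and only if $F-Y$ is bipartite.
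\end{lemma}

\begin{proof}
Since $x$ and $y$ have the same color, $F-Y$ is bipartite if and only if it has no $x$--$y$ path other than the edge $xy$. No wire edge survives in $F-Y$, so such a path stays in one column. Column $j$ contains one exactly when an active vertex survives at each of its crossings.

If $v_i$ does not occur in clause $j$, then both vertices at $(i,j)$ are active, and one survives. If it does occur, then the only active vertex is labeled by the literal in the clause, and it survives exactly when that literal is false. Thus column $j$ joins $x$ to $y$ if and only if clause $j$ is false.
\end{proof}

\begin{definition}[Anchored frame]
Let $G$ be a graph containing $F$, with vertex set partitioned into $Z$, a set $Q\supseteq R$, and a set $P$ of \emph{pins}. Put
\[p=|P|,\qquad r=e(Q)+2h,\qquad \theta=(p+h)r .\]
We call $G$ an \emph{anchored frame} if the following hold.
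\begin{enumerate}
\item[(A1)] All neighbors of pins lie in $Q$. The graph $G-P$ consists of $F$, isolated vertices, and possibly new pendant neighbors of $x$.
\item[(A2)] $p\ge r$ and $|Q|\ge2(p+2h)$.
\item[(A3)] Every split $(A,B)$ of $V(G)$ with $\lambda(A,B)\le\theta$ has all of $P$ in one part and all of $Q$ in the other.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:anchor}
If $G$ is an anchored frame, then $\loss(G)\le\theta$ if and only if $\varphi$ is satisfiable.
\end{lemma}

\begin{proof}
By (A3), a tree of loss at most $\theta$ has a root split of the form $B=P\cup Y$, $A=Q\cup(Z\setminus Y)$ with $Y\subseteq Z$. Consider any split of this form, and put $z=|Y|$, $g=e(Y)$ and $g'=e(Z\setminus Y)$. Then $|B|=p+z$, and by (A1)
\[e(B)=g,\qquad e(A)=e(Q)+2(2h-z)+g'=r+2(h-z)+g'.\]
If $Y$ is a truth set, then $z=h$ and $g=g'=0$, so $\lambda(A,B)=\theta$.

We claim that every other $Y$ gives a larger value. By (A2) we have $|A|\ge2|B|$, so
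\[\lambda(A,B)\ge(p+z)\bigl(r+2(h-z)+g'+2g\bigr).\]
The edges $a_{ij}\bar a_{ij}$ form a perfect matching of $Z$, so $g\ge z-h$. If $z>h$, this gives $\lambda(A,B)\ge(p+z)r>\theta$. If $z\le h$, we get
\[\lambda(A,B)-\theta\ge(h-z)\bigl(2(p+z)-r\bigr)+(p+z)(g'+2g).\]
The first term is nonnegative because $p\ge r$. The second is positive unless $g=g'=0$, that is, unless $Y$ is a truth set. This proves the claim.

By Property~\ref{prop:basic}(a) and (b), it follows that $\loss(G)\le\theta$ if and only if some truth set makes both $G[A]$ and $G[B]$ bipartite. For a truth set, $G[B]$ has no edges, and $G[A]$ is $F-Y$ with isolated and pendant vertices added. Lemma~\ref{lem:frame} completes the proof.
\end{proof}

\subsection{Anchoring with Stars}

\begin{theorem}\label{thm:planar}
Deciding whether a graph has an HC-tree of DC-cost at least a given integer is NP-complete on unweighted planar $1$-nearly bipartite graphs. The minimization problem is NP-complete on unweighted graphs that become co-bipartite when one edge is added.
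\end{theorem}

\begin{proof}
An HC-tree is a certificate, so both problems are in NP. By~\eqref{eq:compl} it suffices to prove hardness of maximization.

The full frame $F$ is planar. To see this, put $a_{ij}$ at $(3j-1,-2i)$ and $\bar a_{ij}$ at $(3j+1,-2i)$, and put the junction between crossings $(i,j)$ and $(i+1,j)$ at $(3j,-2i-1)$. Put $x$ above the first wire and $y$ below the last. Drawn as straight segments, the wires and connections do not cross. The edge $xy$ goes around the left side, and pendant vertices are drawn next to their neighbors.

Let $p=7h$, $r=e(R)+2h\le5h$ and $\theta=(p+h)r$. Add $p$ pins, each adjacent to exactly one vertex of $R$, so that every vertex of $R$ gets at least one pin. Give every pin $\theta+2$ new leaves, and let $Q$ consist of $R$ and these leaves. The resulting graph $G$ has $O(h^3)$ vertices. We have only attached trees to $F$, so $G$ is planar and $G-xy$ is bipartite. Also $e(Q)=e(R)$, and (A1) holds. Condition (A2) holds since $|Q|\ge3p=21h$.

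For (A3), let $(A,B)$ be a split with $|B|\le|A|$ and $\lambda(A,B)\le\theta$, having $\mu$ uncut edges. As $G$ is not bipartite, $\mu\ge1$. So~\eqref{eq:product} gives
\[\mu+|B|\le\mu|B|+1\le\theta+1.\]
If a pin were in $A$, each of its $\theta+2$ leaves would lie in $B$ or on an uncut edge, contradicting this bound. Hence $P\subseteq B$. Moreover $|A|\ge p(\theta+2)/2>\theta$, so $e(B)=0$. Every vertex of $Q$ is adjacent to a pin, and therefore $Q\subseteq A$.

By Lemma~\ref{lem:anchor}, $G$ has an HC-tree of DC-cost at least $nm-\theta$ if and only if $\varphi$ is satisfiable.
\end{proof}

\subsection{Anchoring with Bicliques}

To match Corollary~\ref{cor:alg} we must use far fewer vertices. We give up planarity and let the pins share their neighbors.

\begin{theorem}\label{thm:tight}
Given a 3-SAT formula $\varphi$ with $s$ clauses and an integer $t$ with $1\le t\le s$, one can construct in polynomial time an unweighted graph $G$ and an integer $\theta=O(s^2)$ such that
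\begin{enumerate}
\item[(a)] $G$ has $n$ vertices, where $s^2/t\le n=O(s^2/t)$;
\item[(b)] $G$ becomes bipartite after deleting $t$ edges with a common end;
\item[(c)] $\loss(G)\le\theta$ if and only if $\varphi$ is satisfiable.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the sparse frame, so that $t\le s\le h\le3s$. Put
\[k=22h,\qquad p=2k,\qquad r=e(R)+(t-1)+2h,\qquad \theta=(p+h)r.\]
Then $2h\le r\le5h$, and hence $90h^2\le\theta\le225h^2<k^2/2$. Let
\[L=\max\bigl\{4k+h,\ \lceil(\theta+1)/t\rceil\bigr\},\qquad q=L-k-h\ge3k.\]
For $c\in\{0,1\}$, let $P_c$ be a set of $k$ pins. Let $Q_c$ consist of the vertices of $R$ of color $c$, padded with new vertices to size $q$. All of $P_c\cup Q_c$ gets color $c$. Add all edges between $P_0$ and $Q_1$, all edges between $P_1$ and $Q_0$, and edges from $x$ to $t-1$ of the new vertices of $Q_0$. This is $G$, with $P=P_0\cup P_1$ and $Q=Q_0\cup Q_1$.

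Both color classes have $L$ vertices. So $n=2L$, and (a) follows from $t\le s$ and the bounds on $\theta$. Exactly $t$ edges join vertices of equal color. They lie inside $Q_0$ and contain $x$, which gives (b). We have $r=e(Q)+2h$, and (A1) holds. So does (A2), since $|Q|\ge6k$. By Lemma~\ref{lem:anchor}, part (c) follows once we verify (A3).

Let $(A,B)$ be a split with $|B|\le|A|$ and $\lambda(A,B)\le\theta$, having $\mu$ uncut edges. By~\eqref{eq:product}, $\mu|B|<k^2/2$. If $|B|<k/2$, then $A$ contains more than $k/2$ vertices of $P_0$ and more than $2k$ vertices of $Q_1$. Then $\mu>k^2$, which is impossible. Thus $|B|\ge k/2$, and so $\mu<k$.

Consider either of the two bicliques. If one of its sides met both $A$ and $B$, then each vertex of the other side would lie on an uncut edge of the biclique, giving $\mu\ge k$. If both sides lay in the same part, we would have $\mu\geq kq$. So $P_0$ and $Q_1$ lie entirely in opposite parts, and so do $P_1$ and $Q_0$.

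It remains to exclude that $P_0\cup Q_0$ lies in one part and $P_1\cup Q_1$ in the other. In that case the $t$ edges inside $Q_0$ are uncut. Let $d\le2h$ be the number of wire vertices that are not in the same part as the pins of their own color. Each of them has two uncut edges to $Q$, and both parts have at least $L-d$ vertices. Since $2d+t\le5h\le2L$, we get
\[\lambda(A,B)\ge(t+2d)(L-d)=tL+d(2L-2d-t)\ge tL>\theta,\]
a contradiction.
\end{proof}

\begin{corollary}\label{cor:lower}
Fix $0<\alpha<1$ and $0\le\sigma\le1$. Each of the following would solve 3-SAT with $s$ clauses in time $2^{O(s^\alpha)}$:
\begin{enumerate}
\item[(a)] an algorithm for the maximum DC-cost of $n^\sigma$-nearly bipartite graphs with running time $2^{O(n^{\alpha(1+\sigma)/2})}$;
\item[(b)] an algorithm deciding $\loss(G)\le\ell$ in time $2^{O(\ell^{\alpha/2})}n^{O(1)}$;
\item[(c)] an algorithm for the maximum DC-cost of graphs that become bipartite after deleting one vertex, with running time $2^{O(n^\alpha)}$.
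\end{enumerate}
\end{corollary}

\begin{proof}
For (a), use Theorem~\ref{thm:tight} with $t=\lfloor s^{2\sigma/(1+\sigma)}\rfloor$. Then $s^{2/(1+\sigma)}\le n=O(s^{2/(1+\sigma)})$, so $t\le n^\sigma$ and $n^{(1+\sigma)/2}=O(s)$. For (b), take $t=1$ and $\ell=\theta$. For (c), take $t=s$.
\end{proof}

All three running times are attained for $\alpha=1$, by Corollary~\ref{cor:alg} and Theorem~\ref{thm:alg}. The construction also shows that it is hard even to check the obvious clustering after one edge is inserted.

\begin{corollary}
Let $G$ be given as a connected bipartite graph with color classes of equal size, plus an edge $xy$ inside one class. Let $T$ be an HC-tree that separates the classes at the root and separates $x$ from $y$ at the next level. Deciding whether $T$ has maximum DC-cost is coNP-complete.
\end{corollary}

\begin{proof}
A better tree certifies a negative answer. For hardness, take $t=1$ in the proof of Theorem~\ref{thm:tight}. Then $G-xy$ is connected, and $L=\theta+1$ because $\theta\ge90h^2>4k+h$. Only $xy$ loses anything in $T$, and it loses $L$. So $T$ is optimal if and only if $\varphi$ is unsatisfiable.
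\end{proof}

\section{The Subexponential Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:alg}. By Property~\ref{prop:basic}(c), only sets $C$ with $e(C)(n-|C|)\le\ell$ can be clusters of a tree of loss at most $\ell$. There may be exponentially many of them, since every independent set qualifies. But the isolated vertices of $G[C]$ matter to the subtree below $C$ only through their number.

\begin{definition}[Core]
The \emph{core} of $C\subseteq V$, written $\core(C)$, is the set of non-isolated vertices of $G[C]$. An \emph{$\ell$-core} is the core of a set $C$ with $e(C)(n-|C|)\le\ell$.
\end{definition}

The algorithm has two steps. It first lists a small family containing all $\ell$-cores. It then builds a tree by dynamic programming, remembering only the core and the size of each cluster.

\subsection{Listing the Cores}

For integers $a,b\ge0$, Vandermonde's identity gives
\begin{equation}\label{eq:binom}
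\sum_{i\le b}\binom ai\le\sum_{i}\binom ai\binom bi=\binom{a+b}{b}\le\sum_{i\geq0}\frac{(ab)^i}{(i!)^2}\le\exp\bigl(2\sqrt{ab}\bigr).
\end{equation}
The sharper bound $\binom{a+b}{b}\le4^{\sqrt{ab}}$ is proved in~\cite{FKPPV}.

\begin{lemma}\label{lem:list}
In time $2^{O(\sqrt\ell)}n^{O(1)}$ one can list a family of vertex sets that contains every $\ell$-core of $G$.
\end{lemma}

\begin{proof}
We list $\emptyset$ and $\core(V)$, which covers the cases $e(C)=0$ and $C=V$. We then treat each pair of integers $1\le b\le n$ and $1\le f\le m$ with $bf\le\ell$. For this pair we must list $S=\core(C)$ for every $C=V\setminus X$ with $|X|=b$ and $e(C)=f$.

\smallskip
\emph{Case 1: $b\le f$.} We use the standard branching for vertex cover, with a third option of keeping an edge. Maintain a vertex set $X'$ and an edge set $K$, both initially empty. As long as some edge outside $K$ has no end in $X'$, take the first such edge $uv$ and branch three ways: add $u$ to $X'$, add $v$ to $X'$, or add $uv$ to $K$. Only branches with $|X'|\le b$ and $|K|\le f$ are followed. When no such edge remains, list the set of ends of the edges of $K$.

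Given $X$, follow the branch that chooses an end in $X$ whenever there is one, and keeps the edge otherwise. Throughout, $X'\subseteq X$ and $K\subseteq E(G[C])$. At termination $K=E(G[C])$, so $S$ is listed.

A node of the search tree is described by a word with at most $b$ letters of the first two kinds and at most $f$ of the third. Each such word is a prefix of one of the $2^b\binom{b+f}{b}$ words with exactly these counts. Since $b\le\sqrt\ell$, inequality~\eqref{eq:binom} shows that the tree has at most $(b+f+1)2^{O(\sqrt\ell)}$ nodes.

\smallskip
\emph{Case 2: $b>f$.} Let $U$ be the vertex set of a maximal matching of $G$, so that $U$ meets every edge. If a set $X$ as above exists, then each matching edge meets $X$ or lies in $C$. Hence $|U|\le2(b+f)\le4b$. If $U$ is larger, we skip the pair.

We have $|S|\le2f$. Put $S_1=S\cap U$ and $S_2=S\setminus U$. A vertex of $S_2$ has a neighbor in $S$, and that neighbor must be in $U$. So $S_2\subseteq N(S_1)$. Every neighbor of a vertex of $S$ lies in $X$ or in $S$, so $|N(S_1)|\le b+2f\le4b$.

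We therefore try all $S_1\subseteq U$ with $|S_1|\le2f$, and discard those with $|N(S_1)|>4b$. For the others we list $S_1\cup S_2$ for all $S_2\subseteq N(S_1)$ with $|S_2|\le2f$. By~\eqref{eq:binom}, each of the two choices can be made in at most $\exp(2\sqrt{8bf})=2^{O(\sqrt\ell)}$ ways.
\end{proof}

The exponent in Lemma~\ref{lem:list} is best possible. A matching with $2j$ edges has at least $\binom{2j}{j}$ different $j^2$-cores, obtained by deleting one end from each of $j$ edges.

\subsection{Assembling the HC-tree}

\begin{lemma}\label{lem:dp}
Given a nonempty family $\mathcal S$ of subsets of $V$, one can in time $|\mathcal S|^3n^{O(1)}$ return an HC-tree of $G$ or report failure, with the following guarantee. If all clusters of some HC-tree $T$ have their cores in $\mathcal S$, then a tree of loss at most $\loss(G,T)$ is returned.
\end{lemma}

\begin{proof}
A \emph{state} is a pair $(S,c)$ with $S\in\mathcal S$ and $\max\{1,|S|\}\le c\le n$. It stands for the graph $H(S,c)$ consisting of $G[S]$ and $c-|S|$ new isolated vertices. Two states $(S_1,c_1)$ and $(S_2,c_2)$ form a \emph{transition} from $(S,c)$ if $S_1$ and $S_2$ are disjoint subsets of $S$, $c_1+c_2=c$, and $H(S,c)$ has a split $(A_1,A_2)$ such that, for $i=1,2$,
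\[S_i\subseteq A_i,\qquad |A_i|=c_i,\qquad\text{every edge inside $A_i$ lies inside $S_i$.}\]
In that case $A_i$ induces a copy of $H(S_i,c_i)$.

Such a split can be found in polynomial time if it exists. Delete from $H(S,c)$ the edges inside $S_1$ and those inside $S_2$. We need exactly a proper $2$-coloring of the remaining graph in which $S_i$ has color $i$ and $c_1$ vertices have color $1$. Each component has at most two proper colorings that respect $S_1$ and $S_2$. We process the components in turn, and record which numbers in $\{0,\ldots,c\}$ of vertices of color $1$ are attainable.

Put $D(S,1)=0$. For $c=2,3,\ldots$ put
\[D(S,c)=\min\bigl\{e(S_1)c_2+e(S_2)c_1+D(S_1,c_1)+D(S_2,c_2)\bigr\},\]
where the minimum is over all transitions from $(S,c)$, and is $\infty$ if there are none. By induction and Property~\ref{prop:basic}(a), every finite value $D(S,c)$ is the loss of an HC-tree of $H(S,c)$, which we store. As $G$ is a copy of $H(\core(V),n)$, we return the tree stored for that state, if there is one. There are at most $n|\mathcal S|$ states, which gives the running time.

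Now let $T$ be as in the statement, and let $C$ be a cluster with children $C_1,C_2$. The cores of $C_1$ and $C_2$ are disjoint subsets of $\core(C)$. There is an isomorphism from $G[C]$ to $H(\core(C),|C|)$ that fixes each vertex of $\core(C)$. The image of $(C_1,C_2)$ shows that the states $(\core(C_i),|C_i|)$ form a transition. Since $e(\core(C_i))=e(C_i)$, induction shows that $D(\core(C),|C|)$ is at most the loss on $G[C]$ of the subtree of $T$ at $C$. Taking $C=V$ proves the guarantee.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Lemma~\ref{lem:dp} to the family of Lemma~\ref{lem:list}, and accept if a tree of loss at most $\ell$ is returned. If $\loss(G)\le\ell$, then by Property~\ref{prop:basic}(c) the core of every cluster of an optimal tree is an $\ell$-core. So an optimal tree is returned. If $\loss(G)>\ell$, no tree can be accepted.
\end{proof}

Both of our reductions use vertices of large degree. For fixed $t$ this is unavoidable, unless $\mathrm P=\mathrm{NP}$.

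\begin{corollary}\label{cor:degree}
Given an integer $t\ge1$ and a $t$-nearly bipartite graph of maximum degree $\Delta\ge1$, an HC-tree of maximum DC-cost can be found in time $n^{O(t\Delta)}$.
\end{corollary}

\begin{proof}
Let $C$ be a cluster of an optimal tree, and put $b=n-|C|$ and $f=e(C)$. Properties~\ref{prop:basic}(c) and~\ref{prop:small} give
\[bf\le tm\le t\Delta b+tf.\]
If $b>2t$ and $f>2t\Delta$, then both terms on the right are smaller than $bf/2$, which is impossible. So $C$ omits at most $2t$ vertices, or its core has at most $4t\Delta$ vertices. We list the $n^{O(t\Delta)}$ candidates for cores of these two kinds and apply Lemma~\ref{lem:dp}.
\end{proof}

\section{Conclusion}

Maximizing the DC-cost is trivial at distance $0$ from bipartite graphs and NP-complete at distance $1$. At distance $t\geq1$ it takes time $2^{O(\sqrt{tn})}$, and for $t=n^\sigma$ with $0\le\sigma\le1$, a smaller power in the exponent would give a corresponding speedup for 3-SAT. By~\eqref{eq:compl}, the same statements hold for minimization, with distance measured from co-bipartite graphs.

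Two questions remain. First, can the running time of Corollary~\ref{cor:degree} be improved to $f(t,\Delta)\,n^{O(1)}$ for some function $f$? Second, only our non-planar reduction matches the algorithm. Can planar $1$-nearly bipartite graphs be optimally clustered in time $2^{O(n^{c})}$ for some $c<1/2$?

\begin{thebibliography}{99}

\bibitem{CM13}
S.~Cabello and B.~Mohar.
Adding one edge to planar graphs makes crossing number and 1-planarity hard.
\emph{SIAM Journal on Computing}, 42(5):1803--1829, 2013.

\bibitem{Cai03}
L.~Cai.
Parameterized complexity of vertex colouring.
\emph{Discrete Applied Mathematics}, 127(3):415--429, 2003.

\bibitem{CGL20}
V.~Chatziafratis, N.~Gupta, and E.~Lee.
Inapproximability for local correlation clustering and dissimilarity hierarchical clustering.
arXiv:2010.01459, 2020.

\bibitem{CKMM19}
V.~Cohen-Addad, V.~Kanade, F.~Mallmann-Trenn, and C.~Mathieu.
Hierarchical clustering: Objective functions and algorithms.
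\emph{Journal of the ACM}, 66(4):26:1--26:42, 2019.

\bibitem{Das16}
S.~Dasgupta.
A cost function for similarity-based hierarchical clustering.
In \emph{STOC}, pages 118--127, 2016.

\bibitem{FS26}
A.~Firbas and M.~Sorge.
Cluster editing in subexponential fixed-parameter time.
arXiv:2611.27956, 2026.

\bibitem{FKPPV}
F.~V. Fomin, S.~Kratsch, M.~Pilipczuk, M.~Pilipczuk, and Y.~Villanger.
Subexponential fixed-parameter tractability of cluster editing.
arXiv:1112.4419, 2011.

\bibitem{GMM20}
C.~S. Greenberg, S.~Macaluso, N.~Monath, J.-A. Lee, P.~Flaherty, K.~Cranmer, A.~McGregor, and A.~McCallum.
Data structures \& algorithms for exact inference in hierarchical clustering.
arXiv:2002.11661, 2020.

\bibitem{HBB21}
S.~H{\o}gemo, B.~Bergougnoux, U.~Brandes, C.~Paul, and J.~A. Telle.
On Dasgupta's hierarchical clustering objective and its relation to other graph parameters.
arXiv:2105.12093, 2021.

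\bibitem{HPT20}
S.~H{\o}gemo, C.~Paul, and J.~A. Telle.
Hierarchical clusterings of unweighted graphs.
arXiv:2008.03061, 2020.

\bibitem{MW17}
B.~Moseley and J.~R. Wang.
Approximation bounds for hierarchical clustering: Average linkage, bisecting $k$-means, and local search.
In \emph{Advances in Neural Information Processing Systems 30}, 2017.

\end{thebibliography}

\end{document}
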